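# Nearly optimal normal approximation for the effects of modified treatment policies on sparse and dense networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Confidence intervals for the effect of a modified treatment policy under network interference rest on a central limit theorem that requires the maximum degree $K$ to be $o(\sqrt n)$ and gives no error bound. We prove a Berry–Esseen inequality for the same estimators that is optimal, up to logarithms, at every degree and every order of the variance. When each independent source of randomness acts within one neighborhood, normality extends to $K\log K=o(n)$ if the variance has order $K/n$. If the estimator is root-$n$ consistent, the approximation error is $K/\sqrt n$ up to logarithms, where the standard dependency-graph bound gives $K^4/\sqrt n$. No smoothness of the outcome model is needed. The proof rests on a dimension-free inequality for the sensitivity of a variance, which also yields a consistent variance estimator for networks in which all units are dependent.

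## 1 Introduction

Many policy questions ask how the average outcome would respond if every unit's exposure were shifted from its present value. When units interact, the shift also reaches each unit through its neighbors, and the uncertainty of the answer must be assessed from one realization of one network.

Balkus, Delaney and Hejazi (2024) formalize this question through **induced modified treatment policies** (MTPs) and construct one-step and targeted estimators of the counterfactual mean $\psi_n$. Inference is based on their Theorem 1, which they take from Ogburn et al. (2024). Write $K$ for the maximum degree. For a bounded estimating function, and under regularity conditions, that theorem asserts that $K^2/n\to0$ implies
$$
\sqrt{C_n}\,(\hat\psi_n-\psi_n)\overset d\to N(0,\sigma^2)\quad\text{for some finite }\sigma^2\text{ and some } n/K^2\le C_n\le n. \tag{1}
$$
This statement excludes dense networks and does not quantify the approximation error. It also permits $\sigma^2=0$, and its hypotheses do not ensure that the standardized estimator is asymptotically normal (Section 4).

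**Contributions.** Let $D$ be the number of units that one independent source of randomness can reach. In both simulation designs of Balkus et al., $D=K+1$. Let $1/C_n$ be the variance of the estimator with known nuisances.

1. We show that $C_n\gtrsim n/D$ and that the Kolmogorov distance to normality is at most $D\sqrt{C_n}/n$, up to logarithms. Normality follows whenever $C_nD^2\log(eD)=o(n^2)$. A Lindeberg condition can replace boundedness.
2. We show that the order $D\sqrt{C_n}/n$ is attained across the whole range of $D$ and $C_n$.
3. We control nuisance estimation and estimate $C_n$ consistently, without requiring any two units to be independent.

**Outline.** Section 2 recalls the estimand and earlier limit theory. Section 3 states the results, Section 4 shows that they are sharp, and Section 5 discusses their limits. Proofs are in the Supplementary Material.

## 2 Background

### 2.1 Induced Modified Treatment Policies

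We observe covariates, exposures and outcomes $(L_i,A_i,Y_i)$, $i=1,\dots,n$, on a fixed undirected network. Let $F_i$ consist of $i$ and its neighbors. The structural model is
$$
L_i=f_L(\varepsilon_{L_i}),\qquad A_i=f_A(L_i^s,\varepsilon_{A_i}),\qquad Y_i=f_Y(A_i^s,L_i^s,\varepsilon_{Y_i}). \tag{2}
$$
Here $L_i^s$ is a known summary of $(L_j)_{j\in F_i}$, and $A_i^s$ is a known summary of $(A_j,L_j)_{j\in F_i}$. The three error vectors are mutually independent, and each has identically distributed entries. Everything may depend on $n$.

An MTP replaces each $A_j$ by $d(A_j,L_j)$. This changes $W_i=(A_i^s,L_i^s)$ into an observable quantity $W_i^d$. With $m(w)=\mathbb E f_Y(w,\varepsilon_{Y_i})$, we have $\mathbb E(Y_i\mid\mathbf A,\mathbf L)=m(W_i)$, and the counterfactual mean is
$$
\psi_n=\frac1n\sum_i\mathbb E\,m(W_i^d).
$$
One may also hold $\mathbf L$ fixed, as Ogburn et al. (2024) do for their conditional estimand. All expectations below are then conditional on $\mathbf L$.

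### 2.2 Limit Theory Under Interference

Most central limit theorems under interference use a dependency graph, which joins two units whenever they share randomness. Its maximum degree $\Delta$ can have order $\min(D^2,n)$. For a sum of $n$ bounded terms with variance $\sigma^2$, the standard Berry–Esseen bound has order $n\Delta^2/\sigma^3$ (Rinott, 1994; see Janisch, 2026, for unbounded terms).

Emmenegger et al. (2025) obtain root-$n$ inference with machine learning when $\Delta=o(n^{1/4})$. The criterion of Janson (1988a), recently used under interference by Wang, Wang and Zhou (2026), allows $\sigma$ to be nearly as small as $\Delta$. Error bounds with $\sigma$ to the first power are known for generating functions that have a zero-free region (Michelen and Sahasrabudhe, 2019). Dependency-graph arguments give nothing when the graph is complete, as it typically is in a random network with degrees much larger than $\sqrt{n\log n}$.

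Results for dense networks use further structure. Li and Wager (2022) and Park and Wager (2026) assume anonymous interference and a graph limit. Yu, Zhao and Liu (2026) assume that each neighbor has a small effect.

Our setting is instead that of a **read-$D$ family**: functions of independent variables in which each variable enters at most $D$ functions. Variance and tail bounds for such families are well known (Finner, 1992; Madiman and Barron, 2007; Gavinsky et al., 2015). They work at the worst-case scale $\sqrt{nD}$. We need an approximation at the actual scale $\sigma$, which may be far smaller.

## 3 Methodology

### 3.1 Assumptions and Estimators

**Assumption 1 (Finite range).** There are independent random elements $U_1,\dots,U_n$ and an integer $r$ such that $(Y_i,(A_j,L_j)_{j\in F_i})$ is a function of those $U_k$ with $k$ within network distance $r$ of $i$.

Let $D$ be the largest number of units in a ball of radius $r$, and put $N=n/D$. The main cases are as follows.

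| Design | $r$ | $D$ |
|---|---|---|
| Independent errors, covariates held fixed | 1 | $K+1$ |
| Independent errors, $A_j$ depends on $\mathbf L$ only through $L_j$ | 1 | $K+1$ |
| Independent errors, general model (2) | 2 | at most $K^2+1$ |
| All errors may depend on independent latent variables shared within the sets $F_k$ | 3 | at most $K^3+1$ |

In the first three rows, the outcome errors may share such latent variables without changing $r$. Assumption 1 is stronger than the pairwise independence imposed by Balkus et al. Some strengthening is needed, because pairwise independence alone does not yield a central limit theorem (Janson, 1988b).

**Assumption 2 (Weights).** There are nonnegative functions $\rho_i$ of $(A_j,L_j)_{j\in F_i}$ such that $\sum_i\mathbb E\{\rho_i\,g(W_i)\}=\sum_i\mathbb E\,g(W_i^d)$ for all bounded $g$.

The density ratio of the pooled laws of $W_i^d$ and $W_i$ is such a weight whenever it exists. Define
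$$
\phi_i(m,\rho)=\rho_i\{Y_i-m(W_i)\}+m(W_i^d),\qquad \hat\psi_n=\frac1n\sum_i\phi_i(\hat m,\hat\rho).
$$
This is the one-step estimator of Balkus et al. Their targeted estimator has the same form, with $\hat m$ the updated regression.

Write $\phi_i$ for the value at the true nuisances, so that $n^{-1}\sum_i\mathbb E\phi_i=\psi_n$. We assume that the $\phi_i$ are square integrable and that their sum is not constant, and set
$$
\frac1{C_n}=\operatorname{Var}\Big(\frac1n\sum_i\phi_i\Big),\qquad \mathrm{Rem}_n=\hat\psi_n-\frac1n\sum_i\phi_i .
$$
The product-rate and empirical-process conditions of Balkus et al. give $\mathrm{Rem}_n=o_P(C_n^{-1/2})$.

### 3.2 Normal Approximation

Below, $c$ denotes a positive absolute constant whose value may change between occurrences.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold.*

*(a) If $|\phi_i|\le B$ for all $i$, then $C_n\ge N/B^2$. Moreover, with*
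$$
\kappa_n=\frac{N}{B\sqrt{C_n\log(eD)}},
$$
*we have, for every $t>0$,*
$$
\sup_x\Big|P\big\{\sqrt{C_n}(\hat\psi_n-\psi_n)\le x\big\}-\Phi(x)\Big|
\le c\,\frac{\log^{3/2}(e+\kappa_n)}{\kappa_n}+t+P\big(\sqrt{C_n}\,|\mathrm{Rem}_n|>t\big).
$$

*(b) Let $\bar\phi_i=\phi_i-\mathbb E\phi_i$, not necessarily bounded. Suppose that $\mathrm{Rem}_n=o_P(C_n^{-1/2})$ and that, for every $\gamma>0$,*
$$
\frac{C_n}{N}\cdot\frac1n\sum_i\mathbb E\Big[\bar\phi_i^2\,\mathbb I\Big\{|\bar\phi_i|>\frac{\gamma N}{\sqrt{C_n\log(eD)}}\Big\}\Big]\to0 .
$$
*Then $\sqrt{C_n}(\hat\psi_n-\psi_n)\overset d\to N(0,1)$.*

Consider $r=1$, fixed $B$ and $K\ge2$. The guaranteed order of $C_n$ improves from $n/K^2$ in (1) to $n/K$. At the two ends of the usual range of $C_n$, part (a) gives the following.

| Order of $C_n$ | Sufficient for normality | Error with known nuisances |
|---|---|---|
| $n/K$ | $K\log K=o(n)$ | $O(\sqrt{K/n}\,\log^2n)$ |
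| $n$ | $K^2\log K=o(n)$ | $O(Kn^{-1/2}\log^2n)$ |

Theorem 1 follows from a general inequality.

**Theorem 2.** *Let $(U_u)$ be a finite family of independent random elements. For $i=1,\dots,n$, let $f_i$ be a function of $(U_u)_{u\in T_i}$ with $|f_i|\le B$. Suppose that each $u$ lies in at most $D$ of the sets $T_i$, and that $|T_i|\le\Lambda$, where $\Lambda\ge1$. Let $S=\sum_if_i$ have variance $\sigma^2>0$. Then*
$$
\sup_x\big|P(S-\mathbb ES\le\sigma x)-\Phi(x)\big|\le c\,\frac{\log^{3/2}(e+\kappa)}{\kappa},\qquad
\kappa=\frac{\sigma}{BD\sqrt{\log(e\Lambda)}} .
$$

The number of summands does not appear in this bound. That is possible because of the next lemma, which limits the total first-order influence of the sources on the variance.

**Lemma 1.** *In the setting of Theorem 2, with $\sigma=0$ allowed and no restriction on $|T_i|$, let $b_u=\mathbb E\{(S-\mathbb ES)^2\mid U_u\}-\sigma^2$. Then*
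$$
\Big(\sum_u\mathbb Eb_u^2\Big)^{1/2}\le24\,BD\,\sigma .
$$

Informally, if the left side were much larger, a suitable tilt of the sources would make the variance negative. To obtain Theorem 2, we reveal the sources in random order and use the lemma to show that the conditional variance fluctuates little.

### 3.3 Nuisance Parameter Estimation

When all units are dependent, cross-fitting that discards dependent units leaves no training data. The remainder can instead be bounded by a standard covering argument, with $N$ in the role of the sample size. Put $\|m\|^2=n^{-1}\sum_i\mathbb E\,m(W_i)^2$ and $\|\rho\|^2=n^{-1}\sum_i\mathbb E\rho_i^2$. Estimated functions are held fixed inside these expectations.

**Proposition 1.** *Suppose that Assumptions 1 and 2 hold, and that $(m,\rho)$ and $(\hat m,\hat\rho)$ lie in a nonrandom class $\mathcal H_n$. Let the outcomes and all members of $\mathcal H_n$ be bounded by a constant $B_0$. Suppose that $\mathcal H_n$ has a $1/N$-net in the supremum norm of size at most $e^{\nu_n}$, where $\nu_n\ge1$. Then*
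$$
\mathrm{Rem}_n=O_P\Big\{\|\hat m-m\|\,\|\hat\rho-\rho\|+\big(\|\hat m-m\|+\|\hat\rho-\rho\|\big)\sqrt{\nu_n/N}+\nu_n/N\Big\}.
$$

For example, if $C_n\asymp N$, it suffices that $\nu_n=o(\sqrt N)$ and that both nuisance errors are $o_P(N^{-1/4})$.

### 3.4 Variance Estimation

The variance estimator of Balkus et al. sums products of centered scores over pairs of units within distance two. On a network of diameter two it is identically zero. Lemma 1 justifies an alternative.

Hold $\mathbf L$ fixed and let the errors be independent. Let $P_j$ be the law of $A_j$, and let $\hat P_j$ estimate it. Put
$$
\bar h^2=\frac1n\sum_jh^2(P_j,\hat P_j),\qquad h^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2 .
$$
With $\xi_i=\rho_i\{Y_i-m(W_i)\}$ and its plug-in version $\hat\xi_i$, define
$$
\frac{n^2}{\hat C_n}=\sum_i\hat\xi_i^2+\operatorname{Var}_{\hat P}\Big\{\sum_i\hat m(W_i^d)\Big\}.
$$
The last variance holds $\hat m$ fixed and draws the exposures independently from the $\hat P_j$. It can be evaluated by simulation.

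**Proposition 2.** *In this design, suppose that Assumption 2 holds, that $Y_i,m,\hat m,\rho_i$ are bounded by a constant $B_0$, that $N\to\infty$, and that $C_n=O(n)$. If*
$$
\frac1n\sum_i(\hat\xi_i-\xi_i)^2=o_P(1),\qquad \|\hat m-m\|^2+D\bar h^2=o_P(N/C_n),
$$
*then $\hat C_n/C_n\overset p\to1$. If the conditions of Theorem 1(b) also hold, the interval $\hat\psi_n\pm\Phi^{-1}(1-\alpha/2)\hat C_n^{-1/2}$ has limiting coverage $1-\alpha$.*

At the parametric rate $\bar h^2=O_P(1/n)$, the requirement on $\bar h$ reduces to $C_n=o(N^2)$, which is implied by $\kappa_n\to\infty$.

## 4 Results: Examples and Sharpness

**Example (Any regular network).** Let the network be $K$-regular, with $D=K+1$, no covariates, and independent standard normal exposures. For fixed $\delta$, take
$$
A_i^s=D^{-1/2}\sum_{j\in F_i}A_j,\qquad d(a)=a+\delta D^{-1/2},\qquad Y_i=\mathbb I(A_i^s>0)+\varepsilon_{Y_i},
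$$
with independent standard normal noise. Then $\rho_i=\exp(\delta A_i^s-\delta^2/2)$, and the law of $\phi_i$ depends on neither $i$ nor $n$.

We have $\operatorname{Cov}(\phi_i,A_j)=D^{-1/2}\Phi'(\delta)\,\mathbb I(j\in F_i)$, so Bessel's inequality gives $\operatorname{Var}(\sum_i\phi_i)\ge nD\,\Phi'(\delta)^2$. With Lemma S1 below, this yields $C_n\asymp N$. The Lindeberg condition of Theorem 1(b) therefore holds on every sequence of regular networks with $K\log K=o(n)$, including those of diameter two.

The next result concerns the estimator with known nuisances, $n^{-1}\sum_i\phi_i$.

**Proposition 3.** *There are models of the form (2), satisfying Assumptions 1 and 2 with $B=1$, that have the following properties.*

*(a) For any integers $D\ge2$ and $1\le J\le n/D$, there is a model with $r=1$ and $C_n=4N^2/J$ in which the Kolmogorov distance to normality is at least $c\sqrt{C_n}/N$.*

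*(b) For large $n$, there is a model with independent errors, $K=\lfloor n^{1/3}\rfloor$ and $n/K^2\le C_n\le n$ in which the standardized estimator is uniform on $\{-1,1\}$.*

*(c) For $r\in\{2,3\}$, $K\to\infty$ and $K^r=o(n)$, there is a model of range $r$ with $C_n\asymp n/K^r$ whose errors meet the conditions of Balkus et al.*

By (a), Theorem 1(a) is optimal up to logarithms. By (b), the condition $K^2/n\to0$ does not by itself justify Wald intervals. By (c), the lower bound on $C_n$ in (1) can fail when errors are dependent. The relevant quantity is therefore $D$, which may be smaller or larger than $K^2$.

## 5 Discussion

Up to logarithms, the worst-case accuracy of the normal approximation is the ratio of two quantities: the largest possible effect $BD/n$ of one source, and the standard error $C_n^{-1/2}$. Overlap between neighborhoods imposes no further polynomial cost.

Several limits remain. We have not determined whether the logarithms can be removed. In particular, for $r=1$ and $C_n\asymp n$, Theorem 1 does not cover degrees between $\sqrt{n/\log n}$ and $\sqrt n$. Moment conditions on the weights restrict the size of a shift that is summed over many neighbors, as the example illustrates. Proposition 2 treats only fixed covariates and independent errors, and we make no claim about semiparametric efficiency.

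---

# Supplementary Material

## S1 Proof preliminaries

Sections S1–S3 use the notation of Theorem 2. Let $R_u=\{i:u\in T_i\}$, so that $|R_u|\le D$. Let $\mathbb E_i$ denote conditional expectation given $(U_u)_{u\in T_i}$, and let $\|\cdot\|_2$ be the $L^2$ norm.

Every square-integrable function $G$ of the sources has an orthogonal Hoeffding decomposition $G=\sum_TG_T$. Conditioning on $(U_u)_{u\in T'}$ retains exactly the components with $T\subseteq T'$. Write $G^{(u)}=\mathbb E(G\mid U_u)-\mathbb EG$ for the component at $\{u\}$. Then $\sum_u\|G^{(u)}\|_2^2\le\operatorname{Var}G$.

We use the following known variance-drop inequalities (Madiman and Barron, 2007).

**Lemma S1.** *If each $g_i$ is a square-integrable function of $(U_u)_{u\in T_i}$, and $G$ is square integrable with $\mathbb EG=0$, then*
$$
\operatorname{Var}\Big(\sum_ig_i\Big)\le D\sum_i\operatorname{Var}g_i,\qquad \sum_i\|\mathbb E_iG\|_2^2\le D\|G\|_2^2 .
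$$

*Proof.* A nonempty $T$ is contained in at most $D$ of the $T_i$. The first inequality follows by Cauchy–Schwarz in each Hoeffding component. The second follows by counting how often each component is retained. ∎

## S2 Sensitivity of the variance

The argument is in the spirit of Glaeser's (1963) inequality, which bounds the derivative of a nonnegative function by its square root when the second derivative is bounded.

*Proof of Lemma 1.* Replace $f_i$ by $(f_i-\mathbb Ef_i)/(2BD)$. We may then assume that $\mathbb Ef_i=0$ and $|f_i|\le1/D$, and must prove the bound $12\sigma$.

Put $S_u=\sum_{i\in R_u}f_i$, so that $|S_u|\le1$. We have $S^2=(S-S_u)^2+2S_uS-S_u^2$, and $S-S_u$ does not involve $U_u$. Hence
$$
b_u=2p_u-q_u,\qquad p_u=(S_uS)^{(u)},\qquad q_u=(S_u^2)^{(u)} .
$$

**Step 1: the terms $p_u$.** For $i\in R_u$, the tower property gives $(f_iS)^{(u)}=(f_i\,\mathbb E_iS)^{(u)}$. By Cauchy–Schwarz and Lemma S1,
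$$
\sum_u\|p_u\|_2^2\le D\sum_i\|f_i\,\mathbb E_iS\|_2^2\le\frac1D\sum_i\|\mathbb E_iS\|_2^2\le\sigma^2 .
$$
It remains to show that $Q^2:=\sum_u\|q_u\|_2^2\le100\sigma^2$.

**Step 2: a tilt.** Let $\epsilon=1/24$ and $\lambda_u=\epsilon q_u$. These variables are independent, centered and bounded by $\epsilon$. For a set $T$ of sources, define
$$
\lambda_T=\sum_{u\in T}\lambda_u,\qquad \beta(T)=\mathbb E\lambda_T^2=\sum_{u\in T}\mathbb E\lambda_u^2,\qquad \Pi_T=\prod_{u\in T}(1+\lambda_u)>0 .
$$
Let $T_{ij}=T_i\cap T_j$ and $I=\{i:\beta(T_i)\le1\}$. Since $|R_u|\le D$,
$$
|I^c|\le\sum_i\beta(T_i)\le D\epsilon^2Q^2,\qquad \sum_{i,j}\beta(T_{ij})\le D^2\epsilon^2Q^2. \tag{3}
$$
Let $\Pi$ be the product over all sources. Then
$$
0\le\mathbb E\Big\{\Pi\Big(\sum_{i\in I}\frac{f_i}{\Pi_{T_i}}\Big)^2\Big\}=\sum_{i,j\in I}\mathbb E\Big(\frac{f_if_j}{\Pi_{T_{ij}}}\Big). \tag{4}
$$
Indeed, in the $(i,j)$ term the factors outside $T_i\cup T_j$ integrate to one, and $\Pi_{T_i\cup T_j}/(\Pi_{T_i}\Pi_{T_j})=1/\Pi_{T_{ij}}$.

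**Step 3: linearization.** We claim that if $\beta=\beta(T)\le1$, then
$$
\mathbb E\big|\Pi_T^{-1}-1+\lambda_T\big|\le8\beta. \tag{5}
$$
Write $(1+\lambda_u)^{-1}=1-\lambda_u+\lambda_u^2/(1+\lambda_u)$, where the last term lies in $[0,2\lambda_u^2]$. Thus $\Pi_T^{-1}-\prod_{u\in T}(1-\lambda_u)$ is nonnegative, with mean at most $e^{2\beta}-1\le7\beta$. By orthogonality, $\prod_{u\in T}(1-\lambda_u)-1+\lambda_T$ has second moment at most $e^\beta-1-\beta\le\beta^2$. This proves (5).

Apply (5) to each $T_{ij}$ in (4). Using $|f_if_j|\le D^{-2}$ and (3), we obtain
$$
\sum_{i,j\in I}\mathbb E(f_if_j\lambda_{T_{ij}})\le\Big\|\sum_{i\in I}f_i\Big\|_2^2+8\epsilon^2Q^2. \tag{6}
$$

**Step 4: restoring the indices outside $I$.** Lemma S1 and (3) give $\|\sum_{i\notin I}f_i\|_2^2\le|I^c|/D\le\epsilon^2Q^2$. The right side of (6) is therefore at most $2\sigma^2+10\epsilon^2Q^2$.

If the left side of (6) were summed over all pairs, it would equal
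$$
\sum_u\mathbb E(\lambda_uS_u^2)=\epsilon Q^2 .
$$
Since $f_j\lambda_{T_{ij}}$ depends only on sources in $T_j$,
$$
|\mathbb E(f_if_j\lambda_{T_{ij}})|\le D^{-1}\|\mathbb E_jf_i\|_2\,\beta(T_{ij})^{1/2}.
$$
Lemma S1 gives $\sum_j\|\mathbb E_jf_i\|_2^2\le1/D$. By Cauchy–Schwarz and (3), the omitted pairs contribute at most
$$
\frac2D\Big(\frac{|I^c|}{D}\Big)^{1/2}\big(D^2\epsilon^2Q^2\big)^{1/2}\le2\epsilon^2Q^2
$$
in absolute value. Consequently $\epsilon Q^2\le2\sigma^2+12\epsilon^2Q^2$. With $\epsilon=1/24$, this gives $Q^2\le96\sigma^2$. ∎

The lemma implies that the standard deviation is a Lipschitz function of the laws of the sources.

**Lemma S2.** *Let the functions $f_i$ be bounded by $B$ everywhere. For product laws $P=\bigotimes_uP_u$ and $P'=\bigotimes_uP_u'$,*
$$
|\operatorname{sd}_P(S)-\operatorname{sd}_{P'}(S)|\le48BD\Big\{\sum_uh^2(P_u,P_u')\Big\}^{1/2}.
$$

*Proof.* For $0<t<1$, let $P_{u,t}=(1-t)P_u+tP_u'$, and let $\sigma_t^2$ be the variance of $S$ under $\bigotimes_uP_{u,t}$. Put $\zeta_u=d(P_u'-P_u)/dP_{u,t}$. Since $P_{u,t}\ge\min(t,1-t)(P_u+P_u')$,
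$$
\mathbb E\zeta_u^2\le \frac{2h^2(P_u,P_u')}{\min(t,1-t)},
$$
with the expectation under $P_{u,t}$. The function $\sigma_t^2$ is a polynomial in $t$. Its derivative is $\sum_u\mathbb E(\zeta_ub_u)$, with $b_u$ and the expectation computed at $t$. Lemma 1 bounds this derivative in absolute value by $24BD\sigma_t(\sum_u\mathbb E\zeta_u^2)^{1/2}$.

Integrate the resulting bound on the derivative of $(\sigma_t^2+a)^{1/2}$, and let $a\downarrow0$. The claim follows because $\int_0^1\{2/\min(t,1-t)\}^{1/2}dt=4$. ∎

## S3 Proof of Theorem 2

Revealing coordinates in random order is one of the localization schemes of Chen and Eldan (2022). Martingale embeddings were used for normal approximation by Eldan, Mikulincer and Zhai (2020). The device of absorbing a small multiple of the Kolmogorov distance follows Bolthausen (1982).

Rescale so that $BD=1$, and from now on write $S$ for $S-\mathbb ES$. We may assume $\kappa\ge e$. Let $\delta_K$ be the distance to be bounded.

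**Step 1: revealing the sources.** Reveal each $U_u$ at an independent exponential time of rate one. The revealed indices and values form a Markov jump process with bounded rates and filtration $(\mathcal F_t)$. Put
$$
\mu_t=\mathbb E(S\mid\mathcal F_t),\qquad v_t=\operatorname{Var}(S\mid\mathcal F_t).
$$
Given $\mathcal F_t$, the unrevealed sources retain their product law, so Lemma 1 applies conditionally. For an unrevealed $u$, let
$$
a_u=\mathbb E(S\mid\mathcal F_t,U_u)-\mu_t,\qquad b_u=\mathbb E\{(S-\mu_t)^2\mid\mathcal F_t,U_u\}-v_t .
$$
Both have conditional mean zero. Revealing $U_u$ changes $(\mu_t,v_t)$ by $(a_u,e_u)$, where $e_u=b_u-a_u^2$.

The summands involving $U_u$ total at most one in absolute value, and the law of the remaining sum is unaffected by $U_u$. Hence $|a_u|\le2$, and a jump changes $\sqrt{v_t}$ by at most $2$.

Let $\alpha_t=\sum_u\mathbb E(a_u^2\mid\mathcal F_t)$, summed over unrevealed sources. Orthogonality and Lemma 1 give
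$$
\alpha_t\le v_t,\qquad \sum_u\mathbb E(e_u^2\mid\mathcal F_t)\le c\,v_t. \tag{7}
$$
The drift of $v_t$ is $-\alpha_t$, and $v_t$ eventually equals zero. Thus, for each stopping time $\tau$,
$$
\mathbb E\Big(\int_\tau^\infty\alpha_t\,dt\,\Big|\,\mathcal F_\tau\Big)=v_\tau\quad\text{on }\{\tau<\infty\}. \tag{8}
$$

Set $t_*=\log(\Lambda\kappa^3)\ge\log(e\Lambda)$. Each nonzero Hoeffding component of $S$ involves at most $\Lambda$ sources. It contributes to $\mathbb Ev_{t_*}$ only if one of them is still unrevealed, so
$$
\mathbb Ev_{t_*}\le\Lambda e^{-t_*}\sigma^2=\sigma^2/\kappa^3. \tag{9}
$$

**Step 2: interpolation.** Let $\ell=\theta\sqrt{t_*}$, where the absolute constant $\theta\ge4$ will be chosen in Step 4. Until then, constants $c$ do not depend on $\theta$. Note that $\sigma/\ell\le\kappa$. Fix $x$ and define
$$
H(y,v)=\Phi\Big(\frac{x-y}{\sqrt{v+\ell^2}}\Big),\qquad w_t=\sqrt{v_t+\ell^2},\qquad \omega_t=\Big\{1+\frac{(x-\mu_t)^2}{w_t^2}\Big\}^{-1}.
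$$
The function $H$ satisfies $H_v=H_{yy}/2$. A jump changes each of $\mu_t$ and $w_t$ by at most $2\le w_t/2$. On the rectangle spanned by a jump, we therefore have $|\partial_y^kH|\le c\,\omega_tw_t^{-k}$ for $k=3,4$.

By Taylor's theorem, the jump in $H(\mu_t,v_t)$ equals
$$
a_uH_y+\tfrac12a_u^2H_{yy}+e_uH_v+O\Big\{\omega_t\Big(\frac{|a_u|^3+|a_ue_u|}{w_t^3}+\frac{e_u^2}{w_t^4}\Big)\Big\}.
$$
The first three terms sum to $a_uH_y+b_uH_v$, which has conditional mean zero. By (7) and Cauchy–Schwarz, the drift of $H(\mu_t,v_t)$ is at most
$$
c\,\omega_t\Big(\frac{\alpha_t+\sqrt{\alpha_tv_t}}{w_t^3}+\frac{v_t}{w_t^4}\Big)
\le c\sqrt{t_*}\;\frac{\omega_t}{w_t^3}\Big(\alpha_t+\frac{w_t^2}{t_*}\Big) \tag{10}
$$
in absolute value. The last step uses $\sqrt{\alpha_tv_t}\le\sqrt{t_*}\,\alpha_t+w_t^2/\sqrt{t_*}$ and $w_t\ge\sqrt{t_*}\ge1$.

**Step 3: integrating the drift.** For integers $j,k\ge0$, put $\ell_j=2^j\ell$. Let $I_{jk}(t)$ be the indicator of
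$$
\ell_j\le w_t<2\ell_j\quad\text{and}\quad|\mu_t-x|\le2^k\ell_j .
$$
Then $\omega_tw_t^{-3}\le c\sum_{j,k}4^{-k}\ell_j^{-3}I_{jk}(t)$.

Let $\tau$ be the first time at which $I_{jk}=1$. Paths are right-continuous and piecewise constant, so both conditions hold at $\tau$ when $\tau<\infty$. In particular $v_\tau\le4\ell_j^2$, and (8) gives
$$
\mathbb E\int_0^{t_*}I_{jk}(t)\Big(\alpha_t+\frac{w_t^2}{t_*}\Big)dt\le8\ell_j^2\,P(\tau<\infty).
$$
Given $\mathcal F_\tau$, Chebyshev's inequality gives $|S-\mu_\tau|\le4\ell_j$ with probability at least $3/4$. Hence
$$
P(\tau<\infty)\le\tfrac43P\big(|S-x|\le5\cdot2^k\ell_j\big)\le c\big\{2^k\min(1,\ell_j/\sigma)+\delta_K\big\}.
$$
Insert these bounds into (10), sum over $j$ and $k$, and apply Dynkin's formula:
$$
\begin{aligned}
|\mathbb EH(\mu_{t_*},v_{t_*})-H(0,\sigma^2)|
&\le c\sqrt{t_*}\sum_{j\ge0}\Big\{\min\Big(\frac1{\ell_j},\frac1\sigma\Big)+\frac{\delta_K}{\ell_j}\Big\}\\
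&\le c\,\frac{\sqrt{t_*}\log\kappa}{\sigma}+\fr{}{}ac{c\,\delta_K}{\theta}.
\end{aligned}
\tag{11}
$$

**Step 4: removing the smoothing.** We have $|H_{yy}|+|H_v|\le c/\ell^2$ and $\mathbb E(S\mid\mathcal F_{t_*})=\mu_{t_*}$. Taylor's theorem and (9) therefore give
$$
|\mathbb EH(S,0)-\mathbb EH(\mu_{t_*},v_{t_*})|\le c\,\mathbb Ev_{t_*}/\ell^2\le c/\kappa. \tag{12}
$$
Let $G(x)=P(S\le x)-\Phi(x/\sigma)$, and let $Z$ be standard normal. Then $\mathbb EG(x-\ell Z)=\mathbb EH(S,0)-H(0,\sigma^2)$. So $\delta_*:=\sup_x|\mathbb EG(x-\ell Z)|$ is at most the sum of the bounds in (11) and (12).

For any $x_0$, monotonicity gives $G\ge G(x_0)-4\ell/\sigma$ on $[x_0,x_0+4\ell]$. With $\pi_0=P(|Z|\le2)>3/4$, it follows that
$$
\delta_*\ge\mathbb EG(x_0+2\ell-\ell Z)\ge\pi_0G(x_0)-4\ell/\sigma-(1-\pi_0)\delta_K .
$$
The same argument on $[x_0-4\ell,x_0]$ applies to $-G$. Taking the supremum over $x_0$ gives $\delta_K\le2\delta_*+8\ell/\sigma$.

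Choose $\theta$ large enough that the resulting coefficient of $\delta_K$ on the right is at most $1/2$. Then
$$
\delta_K\le c\sqrt{t_*}\,(\log\kappa)/\sigma+c/\kappa .
$$
Finally, $t_*\le3\log(e\Lambda)\log\kappa$, which proves the theorem. ∎

## S4 Proofs for the estimator

Under Assumption 1, take $T_i$ to be the ball of radius $r$ about $i$. Then $|T_i|\le D$ and, by symmetry of distance, $|R_u|\le D$. Throughout this section, $\sigma=n/\sqrt{C_n}$.

*Proof of Theorem 1.* (a) Lemma S1 gives $\sigma^2\le DnB^2$, which is the bound on $C_n$. Apply Theorem 2 with $f_i=\phi_i$ and $\Lambda=D$. The remaining two terms follow by separating the event $\sqrt{C_n}|\mathrm{Rem}_n|>t$ and using $\Phi'\le1$.

(b) Fix $\gamma$, and split each $\bar\phi_i$ according to whether $|\bar\phi_i|$ exceeds the stated threshold. By Lemma S1 and the hypothesis, the sum of the large parts has variance $o(\sigma^2)$. The sum of the bounded parts thus has variance $\sigma^2\{1+o(1)\}$, and its parameter $\kappa$ tends to $1/\gamma$. By Theorem 2, the limit superior of the Kolmogorov distance for $\sqrt{C_n}(\hat\psi_n-\psi_n)$ is at most $c\gamma\log^{3/2}(e+1/\gamma)$. Let $\gamma\downarrow0$. ∎

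*Proof of Proposition 1.* Here constants may depend on $B_0$. Fix $(m',\rho')\in\mathcal H_n$, and put $z=\|m'-m\|+\|\rho'-\rho\|$. The difference $g_i=\phi_i(m',\rho')-\phi_i$ equals
$$
(\rho_i'-\rho_i)\{Y_i-m'(W_i)\}-\rho_i(m'-m)(W_i)+(m'-m)(W_i^d).
$$
By Assumption 2,
$$
\frac1n\sum_i\mathbb Eg_i=-\frac1n\sum_i\mathbb E\{(\rho_i'-\rho_i)(m'-m)(W_i)\},
$$
which is at most $\|m'-m\|\|\rho'-\rho\|$ in absolute value. Also $|g_i|\le c$, and Assumption 2 applied to $(m'-m)^2$ gives $n^{-1}\sum_i\mathbb Eg_i^2\le cz^2$.

Finner's (1992) inequality states that $\mathbb E\prod_iX_i\le\prod_i(\mathbb EX_i^D)^{1/D}$ for nonnegative functions $X_i$ of $(U_u)_{u\in T_i}$. Let $\mathbb G=n^{-1}\sum_i(g_i-\mathbb Eg_i)$. For $|\lambda|$ below a constant, it gives
$$
\log\mathbb Ee^{\lambda N\mathbb G}\le\frac1D\sum_i\log\mathbb Ee^{\lambda(g_i-\mathbb Eg_i)}\le c\lambda^2Nz^2 .
$$
By Chernoff's bound, $P\{|\mathbb G|>c(z\sqrt{t/N}+t/N)\}\le2e^{-t}$.

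Take a union bound over the net with $t=\nu_n+s$, at a failure probability of at most $2e^{-s}$. Moving from a member of $\mathcal H_n$ to a nearest net point changes both $\mathbb G$ and $z$ by at most $c/N$. The bound therefore holds uniformly over $\mathcal H_n$, and in particular at $(\hat m,\hat\rho)$. ∎

*Proof of Proposition 2.* Given $\mathbf A$, the $\xi_i$ are independent and centered. Hence
$$
\sigma^2=\sum_i\mathbb E\xi_i^2+s^2,\qquad s=\operatorname{sd}_P\Big\{\sum_im(W_i^d)\Big\}\le\sigma .
$$
By Lemma S1, $n^{-1}\sum_i\xi_i^2$ has variance $O(1/N)$. With the condition on $\hat\xi_i$, this gives $\sum_i\hat\xi_i^2-\sum_i\mathbb E\xi_i^2=o_P(n)$. That is $o_P(\sigma^2)$ because $C_n=O(n)$.

Let $\hat s=\operatorname{sd}_{\hat P}\{\sum_i\hat m(W_i^d)\}$. Regard the $A_j$ as the sources. For every realization of $(\hat m,\hat P)$, Lemmas S1 and S2 and Assumption 2 give
$$
|\hat s-s|\le(B_0Dn)^{1/2}\|\hat m-m\|+48B_0D\sqrt n\,\bar h .
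$$
Since $\sigma^2=Dn\cdot N/C_n$, the right side is $o_P(\sigma)$. This proves $\hat C_n/C_n\to1$ in probability. Coverage follows from Slutsky's theorem. ∎

## S5 Proof of Proposition 3

In every construction, take $d(a)=a/2$ and $Y_i=\mathbb I(0<A_i^s\le1/4)$. Certain units are called active. For an active unit, $A_i^s=A_{p(i)}$ for a designated $p(i)\in F_i$. For any other unit, $A_i^s=0$. Units not used in a construction are isolated.

In each case, $A_{p(i)}$ will be uniform on $(0,1)$ and independent of $L_i^s$. Assumption 2 then holds with $\rho_i=2\,\mathbb I(A_i^s\le1/2)$ for active units and $\rho_i=1$ otherwise. Almost surely, $\phi_i=\mathbb I(A_{p(i)}\le1/2)$ for active units, and $\phi_i=0$ otherwise.

(a) Take $J$ disjoint stars of $D$ units each, with independent uniform exposures and no covariates. Every unit in a star is active, with $p(i)$ its center. Then $\sum_i\phi_i$ is $D$ times a $\mathrm{Binomial}(J,1/2)$ variable, so $C_n=4N^2/J$. Its largest atom is at least $c/\sqrt J$, and the Kolmogorov distance to a continuous law is at least half of that atom.

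For (b) and (c), use rooted trees of depth $r$ in which the root has $K$ children and each other internal vertex has $K-1$. The leaves are active, and $p(i)$ denotes the parent of $i$. Covariates are fair Bernoulli variables, and $L_j^s=L_{p(j)}$, or $L_j$ if $j$ has no parent. Let $A_j=(L_j^s+\varepsilon_{A_j})/2$, with independent errors uniform on $(0,1)$. For a leaf $i$, we then have $\phi_i=1-L_{p(p(i))}$ almost surely.

When $r=2$, take all covariates independent. When $r=3$, let the children of each root share one covariate, and take the covariates independent otherwise. These children lie in a common neighborhood and are positively correlated, as Balkus et al. allow.

In both cases, each tree contributes $K(K-1)^{r-1}$ times an independent fair Bernoulli variable. A single tree with $r=2$ and $K=\lfloor n^{1/3}\rfloor$ has $C_n\sim4n^{2/3}$, which proves (b). Using as many disjoint trees as possible gives $\operatorname{Var}(\sum_i\phi_i)\asymp(n/K^r)K^{2r}$, which proves (c).

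In these two examples $\phi_i$ is a function of $\mathbf L$. They therefore also apply to the estimating equation in which $m(W_i^d)$ is replaced by its conditional mean given $\mathbf L$. ∎
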